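# Almost-Linear Time for the $q$-th-Powered $\ell_p$-Norm Multi-Facility Weber Location Problem with $p,q>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-facility Weber problem places facilities in $\mathbb R^d$ so as to minimize a weighted sum of $q$-th-powered $\ell_p$ lengths over $M$ prescribed links. For $p<2$, the weights of Weiszfeld-type methods are infinite on a union of hyperplanes, which obstructs their analysis even for one facility. We prove that, for all finite $p,q>1$, exact cyclic minimization over the $d$ coordinates shrinks the optimality gap in every sweep by a factor depending only on $p$ and $q$. This holds in every dimension, on every network and from every starting point. For fixed rational $p,q>1$ and integer data bounded by $U$, it yields a deterministic algorithm that finds the optimal locations to accuracy $\varepsilon$ in time $dM^{1+o(1)}\log^{O(1)}(dU/\varepsilon)$. Two reductions mark the limits of this result. If exactly one of $p,q$ equals $1$, the planar problem is as hard as high-accuracy linear programming. If $1<p<2$ and the coordinate hyperplanes of the norm are replaced by a linearly dependent family, it is as hard as solving general sparse linear systems.

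## 1 Introduction

The Weber problem is a basic model in location science, robust estimation and machine learning. In its multi-facility form (Miehle 1958), we are given data points $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ and seek facilities $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$. Each of $M$ prescribed links joins two facilities, or a facility and a data point. Link $e$ has a weight $\xi_e>0$ and a residual $\mathbf z_e$, equal to $\mathbf y_j-\mathbf y_l$ or $\mathbf y_j-\mathbf x_i$ accordingly. The problem is

$$
\min_{\mathbf Y}\ C_{p,q}(\mathbf Y):=\sum_{e=1}^M\xi_e\|\mathbf z_e\|_p^q,\qquad 1\le p,q<\infty. \tag{1}
$$

As usual, we assume that a path of links connects every facility to some data point. The superscript $(t)$ denotes the $t$-th coordinate, and $p',q'$ denote the conjugate exponents.

### 1.1 The Singularity Problem with Several Facilities

A Weiszfeld-type method solves least-squares problems with the weights

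$$
\xi_e\,\|\mathbf z_e\|_p^{q-p}\,|z_e^{(t)}|^{p-2}. \tag{2}
$$

For $p<2$, the last factor is infinite whenever the two ends of a link share a coordinate. For $q<p$, the middle factor is infinite whenever they coincide.

Lai et al. (2025) treat one facility with $1\le q\le p<2$. They propose a descent step for singular iterates, observe linear convergence in experiments, and name several facilities as the next goal. This leaves two questions. Can a linear rate be guaranteed despite the singular set? For which exponents can (1) be solved in about the time needed to evaluate its objective?

### 1.2 Obstacles to a Uniform Rate

There are three obstacles.

1. The gradient is in general not Lipschitz, and the conditioning of the network can be arbitrarily bad.
2. Whole groups of facilities can coincide, so singular links cannot be handled one at a time.
3. For $q<p$, coordinates benefit from moving together. The function $\|\mathbf z\|_p^q/q-d^{-1/p'}\sum_tz^{(t)}$ has optimality gap $1/q'$ at the origin. The gains available from its $d$ coordinates separately add up to only $d^{1-q'/p'}/q'$, which tends to zero with growing $d$.

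We overcome them by analyzing a complete sweep through the coordinates at once. Along a sweep, the singular factor $\|\mathbf z_e\|_p^{q-p}$ contributes an integral that is finite exactly when $q>1$. **The results are the following.**

1. For all finite $p,q>1$, exact cyclic minimization converges linearly at a rate depending only on $p,q$ (Theorem 4). Arbitrary convex constraints on each coordinate block are allowed.
2. For fixed rational $p,q>1$ and integer data, (1) can be solved to high accuracy in deterministic almost-linear time. The same holds for multicommodity flows with these edge costs (Theorem 6).
3. For rational exponents of which exactly one equals $1$, (1) is as hard as linear programming, already for $d=2$ (Theorem 8). The remaining pair $p=q=1$ is a classical network flow problem.
4. For rational $1<p<2$ and $q>1$, the geometry of the singular set separates two regimes. Independent singular hyperplanes allow almost-linear time, while dependent ones encode general linear systems (Theorem 9).

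## 2 Related Works

### 2.1 Weiszfeld-Type and Newton-Type Algorithms

Brimberg and Love (1993) prove convergence for one facility with $q=1$ and $1\le p\le2$, provided that no iterate is singular. Morris (1981) treats powered distances after smoothing. The convergence theorem of Lai et al. (2025) identifies the limit as the minimizer under a nonsingularity hypothesis and gives no rate. We analyze a different iteration and use none of these results.

For several facilities and $q=1$, Calamai and Conn (1987) give a projected Newton method, and Xue and Ye (2000) give a polynomial-time interior point method. Cabot, Francis and Stary (1970) reduce $p=q=1$ to network flows. Cohen et al. (2016) obtain nearly linear time for one facility with $(p,q)=(2,1)$.

### 2.2 Cyclic Methods and Mixed-Norm Flows

Classical linear rates for cyclic methods depend on the instance, through an error bound (Luo and Tseng 1992) or through smoothness and strong convexity constants (Beck and Tetruashvili 2013).

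The closest works concern flows. Chen and Ye (2024) minimize $\sum_e\|\mathbf f_e\|_p^q$ over $d$-commodity flows to high accuracy in time $d^2M^{1+o(1)}$. In our notation their range is $1<p\le2$, $q\ge2p$. Chen, Graur and Sidford (2025) reduce the factor $d^2$ to essentially $d$ for such objectives, using a cyclic block method. The plan of cycling through the commodities with a single-commodity solver is theirs.

In those objectives the cost is a convex function of the load $\sum_t|f_e^{(t)}|^p$. To our knowledge, neither work covers $1<q<p<2$, directly or by duality. In that range the cost is concave in the load and has infinite slope at zero. Our inequality covers all $p,q>1$ and applies to unmodified block minimization.

### 2.3 Hardness of Structured Problems

Itai (1978) and Ding, Kyng and Zhang (2022) reduce linear programs to two-commodity flows. Kyng and Zhang (2017) reduce general linear systems to two-commodity Laplacian, truss and total variation systems. We borrow their use of three-term equations and of three dependent linear forms. Our task is to enforce such equations with positive weights and distances alone.

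## 3 Cyclic Minimization without Singularity

In this section $1<p,q<\infty$. We state the update, prove an inequality for one link, sum it over the links, and implement the update by network flows.

### 3.1 Update Formula

Let $\mathbf Z\in\mathbb R^{M\times d}$ have rows $\mathbf z_e$ and columns $\mathbf Z^{(t)}$. We consider the more general problem

$$
\min_{\mathbf Z}\ F(\mathbf Z):=\Phi(\mathbf Z)+\sum_{t=1}^d\psi_t(\mathbf Z^{(t)}),\qquad \Phi(\mathbf Z):=\sum_e\xi_e\|\mathbf z_e\|_p^q, \tag{3}
$$

where each $\psi_t:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

To recover (1), merge the data points into one vertex of the link graph. Then $\mathbf Z^{(t)}$ ranges over a translate of the *tension space*, which consists of the edge differences of vertex potentials. Take $\psi_t$ to be the indicator function of this translate. Translates of the circulation space give multicommodity flows instead.

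A **sweep** performs, for $t=1,\dots,d$ in order,

$$
\mathbf Z^{(t)}\leftarrow\operatorname*{arg\,min}_{\mathbf s\in\mathbb R^M}\ \sum_e\xi_e\big(S_e+|s_e|^p\big)^{q/p}+\psi_t(\mathbf s),\qquad S_e:=\sum_{l\ne t}|z_e^{(l)}|^p. \tag{4}
$$

In (1), this optimizes the $t$-th coordinates of all facilities together. The function $\Phi$ is strictly convex, continuously differentiable and superlinear. Hence (3) and (4) have unique minimizers, and singular iterates need no separate rule.

### 3.2 Characterization of One Sweep

Put $\phi(\mathbf z)=\|\mathbf z\|_p^q/q$. Its conjugate is $\phi^*(\mathbf g)=\|\mathbf g\|_{p'}^{q'}/q'$. Also put

$$
D(\mathbf u,\mathbf v)=\phi(\mathbf u)-\phi(\mathbf v)-\nabla\phi(\mathbf v)^\top(\mathbf u-\mathbf v),\qquad \mu=\min\{p,q\}-1.
$$

**Definition 1 (Sweep Gradient).** For an old residual $\mathbf u$ and a new residual $\mathbf v$, let

$$
\mathbf w_t=(v^{(1)},\dots,v^{(t)},u^{(t+1)},\dots,u^{(d)}),\qquad 0\le t\le d.
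$$

The sweep gradient $\mathbf g$ has entries $g^{(t)}=\partial_t\phi(\mathbf w_t)$. The *progress* and the *defect* are

$$
R=\phi(\mathbf u)-\phi(\mathbf v)-\mathbf g^\top(\mathbf u-\mathbf v)=\sum_{t=1}^dD(\mathbf w_{t-1},\mathbf w_t),\qquad
\Gamma=\phi(\mathbf v)+\phi^*(\mathbf g)-\mathbf g^\top\mathbf v.
$$

Both are nonnegative. The following bound remains valid on segments that cross the singular set.

**Lemma 2 (Curvature).** *Let $\mathbf h=\mathbf u-\mathbf v\ne\mathbf 0$ and $\mathbf z_s=\mathbf v+s\mathbf h$. Then*

$$
D(\mathbf u,\mathbf v)\ge\mu\int_0^1(1-s)\,\|\mathbf z_s\|_p^{q-p}\sum_{t:\,h^{(t)}\ne0}|z_s^{(t)}|^{p-2}(h^{(t)})^2\,ds. \tag{5}
$$

*If $\|\mathbf u\|_p,\|\mathbf v\|_p\le B$, then*

$$
D(\mathbf u,\mathbf v)\ge\mu B^{-p-2}\big(\|\mathbf h\|_\infty/8\big)^{p+q+2}. \tag{6}
$$

See Supplementary B.1. The central result is that progress controls the defect.

**Theorem 3 (Sweep Inequality).** *For $1<p,q<\infty$ there is a constant $K=K(p,q)$ such that $\Gamma\le KR$ for every $d$ and all $\mathbf u,\mathbf v\in\mathbb R^d$.*

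Supplementary B.2 gives the proof and a formula for $K$.

### 3.3 Convergence Theorem

**Theorem 4 (Uniform Linear Convergence).** *Let $1<p,q<\infty$, and let $F_*$ be the minimum of (3). Start from any $\mathbf Z_{(0)}$ with $F(\mathbf Z_{(0)})<\infty$, and let $\mathbf Z_{(k)}$ be the result of $k$ sweeps. Then*

$$
F(\mathbf Z_{(k+1)})-F_*\le\frac K{K+1}\big(F(\mathbf Z_{(k)})-F_*\big)\qquad\text{for all }k\ge0.
$$

*If each link has its own exponents $p_e,q_e\in(1,\infty)$, the same holds with $K=\max_eK(p_e,q_e)$.*

See Supplementary B.3. Thus $\lceil(K+1)\ln(1/\varepsilon)\rceil$ sweeps multiply the gap by at most $\varepsilon$, however often the iterates meet the singular set.

The condition $q>1$ cannot be dropped. Take $q=1<p$, one facility, and the data points $(0,0)$ and $(1,1)$ with weights $1$ and $\xi\in(1,2^{1/p'})$. A sweep does not move the facility from $(0,0)$, although the optimum is $(1,1)$.

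### 3.4 Computational Cost

We use one external algorithm.

**Minimum-cost flow theorem (van den Brand et al. 2023).** *On a directed graph with $M$ arcs and integer demands, capacities and costs of absolute value at most $H\ge2$, an exact integral minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log^{O(1)}H$.*

The next lemma extends it to convex costs. It follows the ideas of scaling (Hochbaum and Shanthikumar 1990) and iterative refinement (Adil et al. 2019). Chen et al. (2022) give a related solver based on barrier functions.

**Lemma 5 (One Coordinate).** *Let $\mathcal V$ be the tension or circulation space of a graph with $M$ edges. Let $c\ge1$ be fixed and let $H\ge2M$ be a power of two. Let $h(\mathbf v)=\sum_eh_e(v_e)$, where each $h_e:\mathbb R\to\mathbb R$ is convex and $h_e(0)=0$. Assume that:*

- *on $[-2H,2H]$, each $h_e$ is $H^c$-Lipschitz and can be evaluated to $O(\log H)$ bits in time $\log^{O(1)}H$;*
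- *every $\mathbf v\in\mathcal V$ with $h(\mathbf v)\le1$ has $\|\mathbf v\|_\infty\le H/2$.*

*Then a point $\mathbf v\in\mathcal V$ with $h(\mathbf v)\le\min_{\mathcal V}h+1/H$ and dyadic entries of $O(\log H)$ bits can be found deterministically in time $M^{1+o(1)}\log^{O(1)}H$.*

**Theorem 6 (Almost-Linear Time).** *Fix rational $p,q>1$. Suppose that the weights and data coordinates are integers of absolute value at most $U$, and let $0<\varepsilon<1/2$. A deterministic algorithm running in time*

$$
d\,M^{1+o(1)}\log^{O(1)}(dU/\varepsilon)
$$

*returns locations whose cost is within $\varepsilon$ of the minimum of (1) and whose coordinates are within $\varepsilon$ of the unique minimizer.*

*The same guarantees hold for minimizing $\sum_e\xi_e\|\mathbf f_e\|_p^q$ over undirected, uncapacitated $d$-commodity flows with feasible integer demands bounded by $U$.*

Supplementary A lists the algorithm, and Supplementary B.4 and B.5 contain the proofs.

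## 4 Hardness Results

Let $A$ be an integer matrix with $N$ nonzero entries and no zero row or column. Let $\mathbf b$ be an integer vector, let $W\ge2$ bound all entries in absolute value, and let $0<\delta<1$. Consider two tasks.

- **Linear systems.** Given that $A\boldsymbol\zeta=\mathbf b$ has a solution with $\|\boldsymbol\zeta\|_\infty\le W$, find $\boldsymbol\zeta$ with $\|A\boldsymbol\zeta-\mathbf b\|_\infty\le\delta$.
- **Linear programming.** Solve the same task with $\boldsymbol\zeta\ge\mathbf 0$ required in both the promise and the output.

**Definition 7.** A location problem is *as hard as* one of these tasks if a deterministic reduction, running in time $N\log^{O(1)}(NW/\delta)$, does the following. It builds one instance with $O(N\log W)$ links and integer data bounded by $(NW/\delta)^{O(1)}$. From any locations with cost within $1/4$ of the optimum, it recovers an answer to the task.

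The time bound of Theorem 6 for such a problem would solve the task in time $N^{1+o(1)}\log^{O(1)}(W/\delta)$. No such algorithm is known for either task. The statements below are reductions, not unconditional lower bounds.

### 4.1 Boundary Exponents

**Theorem 8.** *Fix rational $p,q\ge1$, exactly one of which equals $1$. Then (1) with $d=2$ is as hard as linear programming.*

### 4.2 Dependent Singular Hyperplanes

Fix nonzero, pairwise nonparallel integer vectors $\mathbf a_1,\dots,\mathbf a_r$ that span $\mathbb R^d$. Replace the norm in (1) by

$$
\|\mathbf z\|=\Big(\sum_{j=1}^r|\mathbf a_j^\top\mathbf z|^p\Big)^{1/p}. \tag{7}
$$

For $1<p<2$, its singular set is the union of the hyperplanes $\mathbf a_j^\perp$.

**Theorem 9.** *Fix rational $1<p<2$ and $q>1$, and a norm (7). If $r=d$, the location problem is solvable within the time bound of Theorem 6. If $r>d$, it is as hard as linear systems.*

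For example, adding the term $|z^{(1)}+z^{(2)}|^p$ to the planar $\ell_p$ norm moves the problem from the first class to the second. Supplementary B.6 proves both theorems.

## 5 Conclusions and Future Works

For finite $p,q>1$, the singular set of the $\ell_p$ Weber problem does not prevent a uniform linear rate, whatever the number of facilities. For fixed rational exponents, (1) takes almost-linear time when $p,q>1$ or $p=q=1$, and it is as hard as linear programming otherwise.

These results are theoretical. We have not optimized $K$, and the flow algorithm we invoke is not known to be practical. It remains to find the best contraction factor, and to classify the norms (7) for $p>2$.

# Supplementary Material

## A Solving Algorithm

Let $\Lambda=MdU/\varepsilon$. The feasible columns are $\mathbf Z_{(0)}^{(t)}+\mathcal V$. For locations, $\mathbf Z_{(0)}$ places all facilities at the origin. For flows, it routes the demands on a spanning forest. The parameters $J=O(\log\Lambda)$ and $\eta=\Lambda^{-O(1)}$ are chosen in B.5.

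1. Set $\mathbf Z=\mathbf Z_{(0)}$. Store the rounded values $|z_e^{(t)}|^p$ and their sum for each link.
2. Repeat $J$ times: for $t=1,\dots,d$, solve (4) to additive error $\eta$ by Lemma 5, and update the stored values.
3. Return $\mathbf Z$ for flows. For locations, recover $\mathbf Y$ by adding residuals along a spanning tree.

## B Proofs

### B.1 Proof of Lemma 2

The function $s\mapsto\phi(\mathbf z_s)$ is convex and continuously differentiable, and it is smooth except at finitely many points. Its derivative is therefore absolutely continuous. With sums restricted to $h^{(t)}\ne0$, put

$$
a=\sum_t|z_s^{(t)}|^{p-2}(h^{(t)})^2,\qquad b=\|\mathbf z_s\|_p^{-p}\Big(\sum_t|z_s^{(t)}|^{p-2}z_s^{(t)}h^{(t)}\Big)^2.
$$

The Cauchy–Schwarz inequality gives $0\le b\le a$. The second derivative equals

$$
\|\mathbf z_s\|_p^{q-p}\big[(p-1)(a-b)+(q-1)b\big]\ge\mu\|\mathbf z_s\|_p^{q-p}a.
$$

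Taylor's formula gives (5).

For (6), choose $t$ with $|h^{(t)}|=\|\mathbf h\|_\infty=:\sigma$. On a subset of $[0,1/2]$ of measure at least $1/4$, we have $\sigma/8\le|z_s^{(t)}|\le\|\mathbf z_s\|_p\le B$. There the integrand of (5) is at least $\frac12\sigma^2(\sigma/8)^{p+q}B^{-p-2}$, which proves (6). ∎

### B.2 Proof of Theorem 3

Fix $\tau\in(0,1/2]$ so small that $s^\beta\in[1/2,2]$ whenever $|s-1|\le\tau$ and

$$
\beta\in\{\,q-p,\ q-p-1,\ p-2,\ (q-p)(p'-2),\ (q-p)(q'-2)\,\}.
$$

For $a>1$, let $b_a(s)=s^a/a-s+1/a'$. Then $b_a(1)=b_a'(1)=0$ and $b_a''(s)=(a-1)s^{a-2}$.

If $\mathbf v=\mathbf 0$, then $\mathbf g=\mathbf 0$ and $\Gamma=0$. Otherwise we may assume $\|\mathbf v\|_p=1$, since $R$ and $\Gamma$ are homogeneous of degree $q$ in $(\mathbf u,\mathbf v)$. Put

$$
N_t=\|\mathbf w_t\|_p,\qquad \pi_t=|v^{(t)}|^p,\qquad \Delta=\min\Big\{\tau,\ \max_{0\le t\le d}|N_t-1|\Big\}.
$$

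If $\pi_t=0$, then $g^{(t)}=0$, and we omit $t$ from sums weighted by $\pi_t$. For the other indices, $g^{(t)}=\lambda_t|v^{(t)}|^{p-2}v^{(t)}$ with $\lambda_t=N_t^{q-p}$. Hence

$$
L:=\|\mathbf g\|_{p'}=\Big(\sum_t\pi_t\lambda_t^{p'}\Big)^{1/p'},\qquad
\Gamma=\frac1q+\frac{L^{q'}}{q'}-\sum_t\pi_t\lambda_t\le\max\{1,L^{q'}\}. \tag{8}
$$

**A lower bound on the progress.** Follow the polygonal path $\mathbf w_d,\mathbf w_{d-1},\dots,\mathbf w_0$, which starts at $\mathbf v$. Stop at the first point $\mathbf w$ with $\big|\|\mathbf w\|_p-1\big|=\Delta$. Up to that point $\|\cdot\|_p^{q-p}\ge1/2$, and each $w^{(t)}$ lies between $v^{(t)}$ and $u^{(t)}$.

Apply (5) to each segment and keep only the part that was traversed. With $\sigma_t=\operatorname{sgn}(v^{(t)})|v^{(t)}|^{p-1}$, this gives

$$
D(\mathbf w_{t-1},\mathbf w_t)\ge\frac\mu2\int_{v^{(t)}}^{w^{(t)}}(w^{(t)}-s)|s|^{p-2}\,ds
=\frac{\mu}{2(p-1)}\Big(\frac{|w^{(t)}|^p}{p}-\sigma_tw^{(t)}+\frac{\pi_t}{p'}\Big).
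$$

Hölder's inequality gives $\sum_t\sigma_tw^{(t)}\le\|\mathbf w\|_p$. Summing over all $t$, we obtain

$$
R\ge\frac{\mu}{2(p-1)}\,b_p(\|\mathbf w\|_p)\ge\frac{\mu\Delta^2}{8}. \tag{9}
$$

It remains to bound $\Gamma$ in three cases.

**Case (a): $\Delta<\tau$.** Young's inequality gives $L\le L^{p'}/p'+1/p$. By (8),

$$
\Gamma=b_{q'}(L)+L-\sum_t\pi_t\lambda_t\le b_{q'}(L)+\sum_t\pi_tb_{p'}(\lambda_t).
$$

The interval $\{s^{q-p}:|s-1|\le\Delta\}$ contains $1$, every $\lambda_t$, and their power mean $L$. By the choice of $\tau$, its points lie within $2|p-q|\Delta$ of $1$. On this interval, both $b_{p'}''$ and $b_{q'}''$ are at most $2/\mu$. Therefore

$$
\Gamma\le\frac{8(p-q)^2\Delta^2}{\mu}\le\frac{64(p-q)^2}{\mu^2}R.
$$

**Case (b): $\Delta=\tau$ and $q\le p$.** Here $N_t$ can be arbitrarily small and $\lambda_t$ arbitrarily large. However, $\mathbf w_t$ already contains the first $t$ coordinates of $\mathbf v$, so $N_t^p\ge\pi_1+\dots+\pi_t$.

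Let $\gamma=(p-q)/(p-1)$. It lies in $[0,1)$ because $q>1$. We compare a sum with an integral, as is customary for adaptive step sizes (Auer, Cesa-Bianchi and Gentile 2002):

$$
L^{p'}\le\sum_t\frac{\pi_t}{(\pi_1+\dots+\pi_t)^\gamma}\le\int_0^1s^{-\gamma}\,ds=\frac{p-1}{q-1}.
$$

By (8), $\Gamma\le\Gamma_0:=\big(\frac{p-1}{q-1}\big)^{q'/p'}$. By (9), $\Gamma\le8\Gamma_0R/(\mu\tau^2)$.

**Case (c): $\Delta=\tau$ and $q>p$.** Choose $j$ with $N_j=\max_tN_t\ge1$. Then $L\le N_j^{q-p}$. Since $(q-p)q'\le q$, (8) gives $\Gamma\le N_j^q$.

If $N_j^{p-1}\le4q$, then $\Gamma\le\Gamma_0:=(4q)^{q/(p-1)}$, and we conclude as in Case (b). Otherwise, keep only the steps after $j$. Using $\mathbf g^\top\mathbf v\ge0$ and $\mathbf g^\top\mathbf w_j\le LN_j$, we get

$$
R\ge\phi(\mathbf w_j)-\phi(\mathbf v)-\mathbf g^\top(\mathbf w_j-\mathbf v)\ge\frac{N_j^q}{q}-2N_j^{q-p+1}\ge\frac{N_j^q}{2q}\ge\frac\Gamma{2q}.
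$$

Thus the theorem holds with

$$
K=\max\Big\{\frac{64(p-q)^2}{\mu^2},\ \frac{8\Gamma_0}{\mu\tau^2},\ 2q\Big\}.\qquad∎
$$

### B.3 Proof of Theorem 4

Suppose that a sweep takes $\mathbf Z$ to $\mathbf Z'$. Apply Definition 1 to each pair $(\mathbf z_e,\mathbf z_e')$ to obtain $\mathbf g_e$, $R_e$ and $\Gamma_e$. Let $\mathbf G$ have rows $q\xi_e\mathbf g_e$. Its $t$-th column is the gradient of $\Phi$ with respect to column $t$, evaluated just after step $t$.

Let $\mathbf Z_*$ be the minimizer. The definition of $R_e$ and the inequality $\phi(\mathbf z)\ge\mathbf g_e^\top\mathbf z-\phi^*(\mathbf g_e)$ give

$$
\Phi(\mathbf Z)-\Phi(\mathbf Z')-\langle\mathbf G,\mathbf Z-\mathbf Z'\rangle=\sum_eq\xi_eR_e, \tag{10}
$$

$$
\Phi(\mathbf Z_*)-\Phi(\mathbf Z')-\langle\mathbf G,\mathbf Z_*-\mathbf Z'\rangle\ge-\sum_eq\xi_e\Gamma_e. \tag{11}
$$

Optimality in step $t$ means that $-\mathbf G^{(t)}\in\partial\psi_t(\mathbf Z'^{(t)})$. Add these subgradient inequalities to (10) and (11), and apply Theorem 3:

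$$
F(\mathbf Z')-F_*\le\sum_eq\xi_e\Gamma_e\le K\sum_eq\xi_eR_e\le K\big(F(\mathbf Z)-F(\mathbf Z')\big).
$$

Rearranging proves the claim. Each link was treated separately, so the proof also applies with exponents $(p_e,q_e)$. ∎

### B.4 Proof of Lemma 5

Choose a power of two $\delta=H^{-O(1)}$ with $M\delta(H^c+2H)\le1/(4H)$. Let $\mathbf v_*$ minimize $h$ on $\mathcal V$, and start from $\mathbf v=\mathbf 0$.

**One round.** Suppose that $h(\mathbf v)\le1$, and put $k_e(s)=h_e(v_e+s)-h_e(v_e)$. Let $\hat k_e$ be its piecewise linear interpolant at the nodes $0,\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm H$, with value $+\infty$ outside $[-H,H]$. Then $k_e\le\hat k_e$, and

$$
\hat k_e(s/2)\le\tfrac12k_e(s)+H^c\delta\qquad\text{for }|s|\le H. \tag{12}
$$

For $|s|<\delta$, this follows from the Lipschitz bound. Otherwise some node $s'$ lies between $s/2$ and $s$, and convexity gives $\hat k_e(s/2)\le\frac{s}{2s'}k_e(s')\le\frac12k_e(s)$.

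Approximate the slopes of $\hat k_e$ within $\delta$ by multiples of $\delta$. Taking running maxima makes them nondecreasing without increasing the error. The resulting convex function $\tilde k_e$, normalized by $\tilde k_e(0)=0$, is within $H\delta$ of $\hat k_e$ on $[-H,H]$.

Let $\mathbf s$ minimize $\sum_e\tilde k_e$ on $\mathcal V$. Compare it with $(\mathbf v_*-\mathbf v)/2$ and use (12):

$$
h(\mathbf v+\mathbf s)-h(\mathbf v_*)\le\tfrac12\big(h(\mathbf v)-h(\mathbf v_*)\big)+\frac1{4H}.
$$

Replace $\mathbf v$ by $\mathbf v+\mathbf s$. Since $h(\mathbf v_*)\le0$, the condition $h(\mathbf v)\le1$ persists. The initial gap is at most $MH^{c+1}$, so $O(\log H)$ rounds suffice.

**Computing $\mathbf s$.** After scaling, each $\tilde k_e$ has $O(\log H)$ pieces, with integer breakpoints and slopes bounded by $H^{O(1)}$. For circulations, represent each piece by an arc and apply the minimum-cost flow theorem.

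For tensions, first find a circulation $\mathbf f$ that minimizes $\sum_e\tilde k_e^*(f_e)$. Conjugation exchanges slopes and breakpoints, so this is a problem of the same kind. Capacities of size $H^{O(1)}$ may be imposed, because a basic optimal solution has all edges outside a spanning forest at breakpoints.

By linear programming duality, the optimal tensions are those with $s_e\in\partial\tilde k_e^*(f_e)$ for every $e$. This is a feasible system of integer difference constraints on the potentials. It is solved by shortest-path distances from an added source. To find these distances, send one unit from the source to every vertex at minimum cost. Arcs with positive flow have zero reduced length and reach every vertex, so a graph search recovers the distances.

In both cases the entries of $\mathbf s$ are multiples of $\delta$. A round uses at most two flow computations on $O(M\log H)$ arcs. ∎

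### B.5 Proof of Theorem 6

We analyze the algorithm in Supplementary A. Implicit constants depend only on $p,q$.

**Boundedness.** We have $\Phi(\mathbf Z_{(0)})\le\Lambda^{O(1)}$, and each step increases $\Phi$ by at most $\eta$. Assume $\eta dJ\le1$. Then the iterates, the exact minimizers of the individual steps, and $\mathbf Z_*$ all satisfy $\Phi\le\Phi(\mathbf Z_{(0)})+1$. Since $\xi_e\ge1$, their entries and gradients are bounded by $\Lambda^{O(1)}$, independently of $\eta$.

**Inexact sweeps.** Let $\tilde{\mathbf Z}$ be the computed result of step $t$, and let $\bar{\mathbf Z}$ be the exact result from the same input. The $t$-th column of $\nabla\Phi(\bar{\mathbf Z})$ lies in $\mathcal V^\perp$. Hence

$$
\sum_eq\xi_eD(\tilde{\mathbf z}_e,\bar{\mathbf z}_e)=\Phi(\tilde{\mathbf Z})-\Phi(\bar{\mathbf Z})\le\eta.
$$

The quantity $D(\mathbf u,\mathbf v)$ equals the corresponding divergence of $\phi^*$ at the pair $(\nabla\phi(\mathbf v),\nabla\phi(\mathbf u))$. Apply (6) with the exponents $p',q'$, and put $\theta=1/(p'+q'+2)$. Each column of the matrix $\mathbf G$ from B.3 is then within $\Lambda^{O(1)}\eta^\theta$ of $\mathcal V^\perp$.

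Relations (10) and (11) do not use optimality of the steps. The columns of $\mathbf Z-\mathbf Z'$ and $\mathbf Z_*-\mathbf Z'$ lie in $\mathcal V$, so both inner products there have absolute value at most $\eta'=\Lambda^{O(1)}\eta^\theta$. Theorem 3 now gives

$$
\Phi(\mathbf Z')-\Phi(\mathbf Z_*)\le\frac K{K+1}\big(\Phi(\mathbf Z)-\Phi(\mathbf Z_*)\big)+\eta'.
$$

After $J$ sweeps the gap is at most $e^{-J/(K+1)}\Phi(\mathbf Z_{(0)})+(K+1)\eta'$. For any fixed $C$, this is below $\Lambda^{-C}$ with suitable $J=O(\log\Lambda)$ and $\eta=\Lambda^{-O(1)}$.

The gap also equals $\sum_eq\xi_eD(\mathbf z_e,\mathbf z_{*,e})$. By (6), a sufficiently large $C$ makes every entry of $\mathbf Z-\mathbf Z_*$ at most $\varepsilon/M$ in absolute value. The recovered locations are then accurate to $\varepsilon$.

**Time.** Store each $|z_e^{(t)}|^p$ to $O(\log\Lambda)$ bits, and maintain the exact sum of the stored values for each link. The map $s\mapsto s^{q/p}$ is Hölder continuous on $[0,\Lambda^{O(1)}]$ with constant $\Lambda^{O(1)}$. Hence

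$$
h_e(s)=\xi_e\big(S_e+|z_e^{(t)}+s|^p\big)^{q/p}-\xi_e\|\mathbf z_e\|_p^q
$$

can be evaluated to the required precision in time $\log^{O(1)}\Lambda$.

A sufficiently large power of two $H=\Lambda^{O(1)}$, with $H\ge1/\eta$, satisfies the hypotheses of Lemma 5 in every step. Using the same $H$ throughout keeps all entries on one dyadic grid. There are $dJ$ steps, each taking time $M^{1+o(1)}\log^{O(1)}\Lambda$. ∎

### B.6 Proofs of Theorems 8 and 9

If $r=d$ in Theorem 9, the substitution $\mathbf y\mapsto(\mathbf a_j^\top\mathbf y)_j$ reduces the problem to Theorem 6.

For the hardness claims, the dimension and the norm are fixed. Write $\varphi=\|\cdot\|^q$, and let $|\cdot|$ denote Euclidean length. "Polynomial" means bounded by $(NW/\delta)^{O(1)}$.

**Step 1: rigid linear forms.** For a rational point $\mathbf c$ and $\mathbf n\in\partial\varphi(\mathbf c)$, define the *excess*

$$
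\mathcal E(\mathbf k)=\varphi(\mathbf c+\mathbf k)-\varphi(\mathbf c)-\mathbf n^\top\mathbf k\ge0.
$$

Call a linear form $\ell$ *rigid* if some excess satisfies, for all small $\mathbf k$,

$$
\mathcal E(\mathbf k)\ge\kappa|\ell(\mathbf k)|^\alpha,\qquad\text{and}\qquad \mathcal E(\mathbf k)=O(|\mathbf k|^\beta)\ \text{ when }\ell(\mathbf k)=0, \tag{13}
$$

where $\kappa>0$ and $1\le\alpha<\beta$.

In each case we find rigid rational forms $\ell_1,\dots,\ell_s$, with $s\ge3$, that sum to zero and of which any $s-1$ are independent. For Theorem 8 we also find a one-sided excess, which satisfies, for all small $\mathbf k$,

$$
\mathcal E(\mathbf k)\ge\kappa\max\{0,-\ell_1(\mathbf k)\},\qquad\text{and}\qquad \mathcal E(\mathbf k)=0\ \text{ when }\ell_2(\mathbf k)=0\le\ell_1(\mathbf k). \tag{14}
$$

*Case (a): $q=1<p$.* Take $\ell_1=k_1+k_2$, $\ell_2=k_1-2k_2$ and $\ell_3=k_2-2k_1$. Their kernels are spanned by $\mathbf c=(1,-1)$, $(2,1)$ and $(1,2)$, respectively.

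At each such point, the excess $\|\mathbf c+\mathbf k\|_p-\mathbf n^\top(\mathbf c+\mathbf k)$ is positively homogeneous in $\mathbf c+\mathbf k$ and vanishes on the ray through $\mathbf c$. Its transverse second derivative is positive, because the $\ell_p$ circle has positive curvature off the axes. This gives (13) with $\alpha=2$ and $\beta=3$.

For (14), take $\mathbf c=\mathbf 0$ and $\mathbf n=\nabla\varphi(2,1)$. By strict convexity of the norm, the excess vanishes exactly on the ray through $(2,1)$. This ray meets the half-plane $\ell_1\le0$ only at the origin. Compactness and homogeneity give the lower bound.

*Case (b): $p=1<q$.* Take $\ell_1=k_2$, $\ell_2=-k_1-k_2$ and $\ell_3=k_1$. With $\mathbf c=(1,0)$ and $\mathbf n=(q,0)$,

$$
\mathcal E(\mathbf k)=(1+k_1+|k_2|)^q-1-qk_1\ge q|k_2|,
$$

and $\mathcal E=O(k_1^2)$ when $k_2=0$. Thus $\ell_1$ is rigid, and so is $\ell_3$ by symmetry.

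With $\mathbf c=(\frac12,\frac12)$ and $\mathbf n=(q,q)$, the excess is $(1-\ell_2)^q-1+q\ell_2$. Thus $\ell_2$ is rigid with $\alpha=2$ and $\beta=3$.

Finally, $\mathbf c=(1,0)$ and $\mathbf n=(q,q)$ give an excess that is at least $q(|k_2|-k_2)$ and satisfies (14).

*Case (c): the norm (7) with $r>d$.* Fix $j$, and choose a rational $\mathbf c\in\mathbf a_j^\perp$ on none of the other hyperplanes. Let $\varphi_0$ be $\varphi$ with the $j$-th summand removed. It is convex, and it is smooth and positive near $\mathbf c$.

For small $\mathbf k$, the difference $(\varphi-\varphi_0)(\mathbf c+\mathbf k)$ lies between two positive multiples of $|\mathbf a_j^\top\mathbf k|^p$. In particular, the two functions have the same value and gradient at $\mathbf c$. So $\mathbf a_j^\top\mathbf k$ is rigid, with $\alpha=p<2=\beta$.

A minimal dependent subfamily of these forms has at least three members. Rescale its members so that they sum to zero.

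**Step 2: penalties.** Let $T$ be a polynomially large integer, fixed in Step 5. For a rigid form $\ell$, put

$$
P_\ell(\mathbf h)=\kappa^{-1}(\rho T)^\alpha\,\mathcal E(\mathbf h/\rho)\ge0.
$$

Since $\beta>\alpha$, a sufficiently large integer $\rho=T^{O(1)}$ ensures that, for $|\mathbf h|\le T$,

$$
\ell(\mathbf h)=0\ \Rightarrow\ P_\ell(\mathbf h)\le1/T,\qquad\quad P_\ell(\mathbf h)\le1\ \Rightarrow\ |\ell(\mathbf h)|\le1/T. \tag{15}
$$

Define $P_+$ from (14) in the same way, with $\alpha=1$. For $|\mathbf h|\le T$, it vanishes when $\ell_2(\mathbf h)=0\le\ell_1(\mathbf h)$, and $P_+(\mathbf h)\le1$ implies $\ell_1(\mathbf h)\ge-1/T$.

By homogeneity, each penalty is a positive multiple of $\varphi(\rho\mathbf c+\mathbf h)$ plus an affine function of $\mathbf h$.

**Step 3: three-term equations.** Rewrite $A\boldsymbol\zeta=\mathbf b$ with auxiliary variables, using only equations of the forms

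$$
\zeta_i+\zeta_j+\zeta_l=0\qquad\text{and}\qquad\zeta_i=\text{an integer},
$$

where indices may repeat. A variable fixed at zero provides negation, and hence addition. Repeated doubling produces the multiples $\pm2^a\zeta_i$ for $2^a\le W$. Each row of $A$ is then a chain of partial sums, following the binary expansions of its entries.

This uses $O(N\log W)$ variables and equations. The promised solution extends to one of polynomial magnitude. An error of at most $\sigma$ in each new equation gives an error $O(W\sigma)$ along a doubling chain, and hence $O(NW\sigma\log W)$ in an original equation.

**Step 4: facilities.** Represent each variable $\zeta_i$ by four facilities whose values of $(\ell_1,\ell_2,\ell_3)$ are

$$
(\zeta_i,0,-\zeta_i),\qquad(0,\zeta_i,-\zeta_i),\qquad(-\zeta_i,\zeta_i,0),\qquad(-\zeta_i,0,\zeta_i).
$$

To enforce this pattern, impose the displayed zeros and $\ell_a=0$ for $a>3$. Also require consecutive facilities to agree in $\ell_3$, $\ell_2$ and $\ell_1$, respectively. Since the forms sum to zero, these constraints force the pattern, with $\zeta_i$ defined as $\ell_1$ of the first facility.

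For an equation $\zeta_i+\zeta_j+\zeta_l=0$, add a facility with $\ell_a=0$ for $a>3$. Require it to agree in $\ell_1$ with the first facility of $\zeta_i$, in $\ell_2$ with the second facility of $\zeta_j$, and in $\ell_3$ with the fourth facility of $\zeta_l$. A fixed value or a sign condition on $\zeta_i$ is imposed on its first facility.

Now replace the constraints by costs.

- For $\ell(\mathbf y)=b$, use $P_\ell(\mathbf y-b\mathbf o)$, where $\mathbf o$ is a fixed rational vector with $\ell(\mathbf o)=1$.
- For a sign condition, use $P_+(\mathbf y)$.
- For $\ell(\mathbf y)=\ell(\mathbf y')$, add an auxiliary facility whose position is written as $\rho\mathbf c+\boldsymbol\omega$. Use $P_\ell(\boldsymbol\omega-\mathbf y)+P_\ell(\boldsymbol\omega-\mathbf y')$.

Up to affine terms, the first two costs are links to data points, and the third consists of two links between facilities. For the non-auxiliary facilities, write $\boldsymbol\omega=\mathbf y$.

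The map $\mathbf y\mapsto(\ell_a(\mathbf y))_a$ is onto the sum-zero hyperplane. The promised solution therefore gives a *reference configuration* that satisfies all constraints, in which each auxiliary $\boldsymbol\omega$ equals one of its two neighbours. In it, every $|\boldsymbol\omega|$ is at most a known polynomial bound independent of $T$.

**Step 5: confinement and removal of the linear terms.** For every facility, add the link $\nu\varphi(\boldsymbol\omega)$ to a data point. Choose $1/\nu$ polynomially large, so that these links cost at most $1/8$ in total at the reference configuration.

Next choose $T$ so large that:

- whenever every confinement link costs at most $1$, all arguments of penalties have length at most $T$;
- the penalties cost at most $1/8$ in total at the reference configuration, using (15);
- $T\ge C\,NW\log W/\delta$ for a sufficiently large constant $C$.

The function $\varphi$ is smooth off finitely many hyperplanes. Its gradients there span $\mathbb R^d$, since it is constant on no line. Fix rational smooth points $\mathbf v_1,\dots,\mathbf v_d$ whose gradients form a basis. Write the total linear term at each facility as

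$$
\sum_{a=1}^d(\chi_a^+-\chi_a^-)\,\nabla\varphi(\mathbf v_a)^\top\boldsymbol\omega,
$$

with polynomial coefficients $\chi_a^\pm\ge1$. Replace it by the $2d$ links $\chi_a^\pm Q^{1-q}\varphi(\boldsymbol\omega\pm Q\mathbf v_a)$ to distant data points. By homogeneity and symmetry,

$$
Q^{1-q}\varphi(\boldsymbol\omega\pm Q\mathbf v_a)=Q\varphi(\mathbf v_a)\pm\nabla\varphi(\mathbf v_a)^\top\boldsymbol\omega+\text{remainder}.
$$

The remainder is nonnegative everywhere by convexity. It is $O(|\boldsymbol\omega|^2/Q)$ when $|\boldsymbol\omega|/Q$ is small. Choose a polynomially large integer $Q$ so that the weighted remainders total at most $1/8$ at the reference configuration.

**Step 6: conclusion.** We have built a location instance with $O(N\log W)$ links. Its cost is a constant $C_0$ plus nonnegative terms: the penalties, the confinement links and the remainders. Its optimum is polynomial and at most $C_0+3/8$.

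All weights and their reciprocals are polynomial, and they can be computed to $O(\log(NW/\delta))$ bits in polylogarithmic time. Round them upward to a sufficiently fine grid of inverse-polynomial spacing. This lowers no cost and raises the optimum by at most $1/8$. The data points are rational with a fixed common denominator. Clearing denominators gives polynomial integer data and multiplies all costs by a factor of at least $1$.

Take a solution of the integer instance within $1/4$ of its optimum, and scale it back. Its unrounded cost is at most $C_0+1$, so every one of the nonnegative terms is at most $1$. Confinement makes (15) applicable. Hence every constraint of Step 4, and then every equation of Step 3, holds within $O(1/T)$.

For linear programming, the original variables are at least $-1/T$, and we replace the negative ones by zero. This adds at most $NW/T$ to the error in each row. The choice of $T$ gives $\|A\boldsymbol\zeta-\mathbf b\|_\infty\le\delta$. Cases (a) and (b) prove Theorem 8, and Case (c) completes the proof of Theorem 9. ∎
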